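# The order of averaging in geometric kernel smoothing of tensor fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted Karcher mean of positive definite matrices can be approximated by a single pass of geodesic interpolations. We determine how the result depends on the order in which the matrices are visited. In kernel smoothing, the one-pass estimator behaves like a kernel smoother with a different, explicit kernel, which has a hole at its centre when the nearest voxels come first. For Gaussian weights, this ordering is nevertheless asymptotically minimax as the noise grows. If the ordering may depend on the data, the error of one pass can always be reduced to a constant times the largest weight, and this rate is optimal. For $n$ random $N\times N$ matrices, the best of the $n!$ orderings has error $(n!)^{-1/p+o(1)}$, where $p=N(N+1)/2-1$.

## 1 Introduction

Diffusion tensor imaging produces a noisy positive definite matrix, or tensor, at every voxel. Under the affine-invariant geometry, kernel smoothing of such a field requires one weighted Karcher mean per voxel. To avoid this cost, Carmichael *et al.* (2010) use a recursion which visits each neighbouring tensor once and moves towards it along a geodesic. They note that the output depends on the ordering, and they visit the nearest voxels first. This raises two questions. What does the resulting smoother estimate, and in which order should the tensors be visited?

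With equal weights, the recursion is the inductive mean of Sturm (2003), who bounds its mean squared error for i.i.d. data. It is studied further by Cheng *et al.* (2016), Brunel and Serres (2025) and Boukhateb *et al.* (2026). These works do not compare orderings. For fixed data, Holbrook (2012) and Lim and Pálfia (2014) show that repeated passes converge to the Karcher mean, and Massart *et al.* (2018) accelerate the convergence by shuffling between passes. Their guarantees concern a growing number of passes. For Euclidean stochastic gradient descent over many passes, Lu *et al.* (2022) choose the ordering by balancing gradients, and Cha *et al.* (2023) give lower bounds which match up to logarithmic factors.

In this paper, we study a single pass. We first consider orderings determined by the voxel locations. The recursion then has its own limit law, described by an equivalent kernel which depends on the ordering and on the noise level. For Gaussian weights, the worst-case loss of the nearest-first ordering grows like a power of the logarithm of a curvature parameter, and no ordering does better to first order. Under a random ordering, the loss grows linearly.

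We then consider orderings chosen from the data, and find the accuracy of the best one both in the worst case and for random data. The two answers are very different. For $n$ equally weighted diffusion tensors, they are $1/n$ and $(n!)^{-1/5+o(1)}$, respectively.

Section 2 defines the recursion. Section 3 treats spatial orderings, and Section 4 treats orderings chosen from the data. All proofs are in the appendix.

## 2 Recursive Smoothing on Tensor Space

Let $\mathcal P_N$ be the space of $N\times N$ positive definite matrices with the affine-invariant distance $\operatorname{dist}$. Its geodesics are
$$X\#_tY=X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2}.$$
Given tensors $X_1,\dots,X_n$ and positive weights $w_j$ with sum one, the *Karcher mean* $\bar X$ minimizes $\sum_j w_j\operatorname{dist}^2(\cdot,X_j)$. Put $W_j=w_1+\dots+w_j$ and $\gamma_j=w_j/W_j$. The *one-pass mean* $M$ is defined by
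$$m_1=X_1,\qquad m_j=m_{j-1}\#_{\gamma_j}X_j,\qquad M=m_n .$$
This is the recursion of Carmichael *et al.* (2010), with the geodesic parameter taken to agree with their Euclidean update. When the tensors are reordered, each keeps its weight.

We use the following standard facts (Sturm, 2003; Bhatia, 2007). Balls are convex, the logarithm map $\log_\mu$ is 1-Lipschitz, and $X\mapsto X\#_tY$ is $(1-t)$-Lipschitz. Moreover,
$$\operatorname{dist}^2(\mu,X\#_tY)\le(1-t)\operatorname{dist}^2(\mu,X)+t\operatorname{dist}^2(\mu,Y)-t(1-t)\operatorname{dist}^2(X,Y).\tag{1}$$

Let $H_V$ be the Hessian at $\mu$ of $\frac12\operatorname{dist}^2(\cdot,\exp_\mu V)$. If $\mu=I$ and $V=\operatorname{diag}(v_1,\dots,v_N)$, then $H_V$ multiplies the $(a,b)$ entry of a symmetric matrix by $x\coth x$, where $x=(v_a-v_b)/2$. In particular, $H_V\succeq I$ and $H_VV=V$.

## 3 Asymptotic analysis of spatial orderings

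### 3.1 The equivalent kernel

Let the $n$ voxels form the grid $n^{-1/d}\mathbb Z^d\cap[-\frac12,\frac12]^d$, and consider smoothing at the origin. The observations $X(s)$ are independent, with laws supported in a fixed ball. Let $\mu$ be the population Karcher mean of $X(0)$, and put
$$V(s)=\log_\mu X(s),\quad H=\mathbb E H_{V(0)},\quad g(s)=H^{-1}\mathbb EV(s),\quad \Omega=H^{-1}\operatorname{Cov}(V(0))H^{-1}.$$
Note that $g(0)=0$. We assume that $g$ is $C^2$, that $\mathbb EH_{V(s)}$ is Lipschitz in $s$, and that $\operatorname{Cov}(V(s))$ is continuous. Coordinates refer to an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_a\ge1$.

The kernel $K$ is an even, continuous probability density with $K(u)\le C(1+|u|)^{-d-5}$. The bandwidth satisfies $nh^{d+4}\to\tau\in(0,\infty)$. A *spatial ordering* is an enumeration $s_1,s_2,\dots$ of the voxels which does not depend on the data. We put $u_j=s_j/h$ and $w_j\propto K(u_j)$, omitting voxels of weight zero. The ordering is *paired* if $s$ and $-s$ are always consecutive.

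Suppose that $\sum_jw_j\delta_{(u_j,W_j)}$ converges weakly to the law of a pair $(U,T)$. This always holds along a subsequence. Then $U$ has density $K$ and $T$ is uniform on $[0,1]$, and their dependence describes the ordering. With $F$ the distribution function of $|U|$, the main examples are:

- *nearest-first*, for which $T=F(|U|)$;
- *farthest-first*, for which $T=1-F(|U|)$;
- *shuffled*, in which the pairs come in random order and $T$ is independent of $U$.

Define $\psi_\lambda(t)=\lambda t^{\lambda-1}$.

**Proposition 1.** *Suppose that the ordering is paired, or that $\nabla g(0)=0$. Then $\sqrt{nh^d}\,\log_\mu M$ converges in law to a normal vector with means and covariances*
$$\frac{\sqrt\tau}{2}\,\mathbb E\big[\psi_{\lambda_a}(T)\,U^{\top}\nabla^2g_a(0)\,U\big],\qquad \Omega_{ab}\,\mathbb E\big[\psi_{\lambda_a}(T)\psi_{\lambda_b}(T)K(U)\big].$$
*The same holds for $\bar X$ with each $\psi_\lambda$ replaced by $1$.*

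**Remark 1.** If $T=T(U)$, then in an eigendirection with eigenvalue $\lambda$ the recursion has the bias and variance of a smoother with kernel
$$K_\lambda(u)=\lambda\,T(u)^{\lambda-1}K(u).$$
For the standard Gaussian kernel in the plane, nearest-first gives
$$K_\lambda(u)=\lambda(1-e^{-|u|^2/2})^{\lambda-1}K(u),$$
which vanishes at the origin whenever $\lambda>1$. Farthest-first gives a Gaussian kernel again, with bandwidth $h/\sqrt\lambda$. Since $\lambda-1$ is of second order in the noise, the effect is small at low noise levels.

**Remark 2.** The statement for $\bar X$ is of a standard type (cf. Yuan *et al.*, 2012). Under shuffling, the variance is multiplied by $\lambda^2/(2\lambda-1)$, the familiar factor from stochastic approximation (Fabian, 1968), whose linearization argument we adapt.

### 3.2 Comparison of orderings

Put
$$\beta_\lambda=\mathbb E[\psi_\lambda(T)|U|^2],\qquad v_\lambda=\mathbb E[\psi_\lambda(T)^2K(U)].$$
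By Proposition 1, $h^2\beta_\lambda/2$ is the largest asymptotic bias over fields with $\|\nabla^2g_a(0)\|\le1$, and the variance is proportional to $v_\lambda/(nh^d)$. The Karcher smoother corresponds to $\beta_1$ and $v_1$.

Suppose we know only that the eigenvalues of $H$ lie in $[1,\Lambda]$. To match both the bias and the variance of the Karcher smoother for all these eigenvalues, the recursion must shrink its bandwidth and use more voxels by the factor
$$R_\Lambda=\Big(\sup_{1\le\lambda\le\Lambda}\frac{\beta_\lambda}{\beta_1}\Big)^{d/2}\ \sup_{1\le\lambda\le\Lambda}\frac{v_\lambda}{v_1}.$$
Every $\lambda>1$ occurs. Indeed, take $X(0)=Oe^AO^\top$, with $O$ uniformly distributed on the orthogonal group and $A$ traceless. Then $H$ is a scalar on traceless matrices, and this scalar runs through $(1,\infty)$ as $A$ is rescaled.

**Proposition 2.** *Let $K$ be the standard Gaussian density on $\mathbb R^d$, $d\ge2$.*

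*(a) For each $\lambda$, nearest-first has the largest $\beta_\lambda$ and the smallest $v_\lambda$ among all spatial orderings. The reverse holds for farthest-first.*

*(b) As $\Lambda\to\infty$, with the infimum taken over all spatial orderings,*
$$\inf R_\Lambda\ \sim\ R_\Lambda(\text{nearest-first})\ \sim\ \Big(\frac{2\log\Lambda}{d}\Big)^{d/2}.$$

*(c) Shuffling gives $R_\Lambda=\Lambda^2/(2\Lambda-1)$, and farthest-first gives $R_\Lambda\sim2^{d/2-1}\Lambda$.*

**Remark 3.** Under nearest-first, Gaussian weights decay geometrically in the plane. Geometrically decaying step sizes are known to reduce a linear loss in the condition number to a logarithmic one in stochastic gradient descent (Ge *et al.*, 2019; Pan *et al.*, 2022). Here the variance never exceeds that of the Karcher smoother, and the whole loss comes from the spatial bias.

The optimality in (b) is asymptotic. For $d=2$ and integer $\Lambda$, nearest-first gives $R_\Lambda=1+\frac12+\dots+\frac1\Lambda$. Thus shuffling is better at $\Lambda=2,3$, and worse from $\Lambda=4$ on.

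## 4 Orderings chosen from the data

Let $M_\pi$ be the one-pass mean under the ordering $\pi$, and define
$$\Delta=\min_\pi\operatorname{dist}(M_\pi,\bar X).$$

### 4.1 Arbitrary tensors

**Proposition 3.** *(a) If $X_1,\dots,X_n$ lie in a ball of radius $r$, then for all weights*
$$\Delta\le C(N,r)\max_jw_j .$$

*(b) There is $c>0$ such that, for every $N\ge3$ and every odd $n\ge3$, some $n$ equally weighted tensors in a ball of radius $9$ have $\Delta\ge c/n$.*

**Remark 4.** In Section 3 the largest weight is $O(h^4)$, while the statistical error is of order $h^2$. A data-dependent ordering therefore removes the loss in Proposition 2 entirely.

The proof starts from gradient balancing, as in Lu *et al.* (2022). Our estimate for a balanced ordering contains a logarithmic factor, which we remove by reversing selected blocks. Reversal is used for a related cancellation by Rajput *et al.* (2022).

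### 4.2 Random tensors

**Proposition 4.** *Let $N\ge2$ and $p=N(N+1)/2-1$. Let $X_1,\dots,X_n$ be i.i.d., with a compactly supported Lipschitz density on $\mathcal P_N$, and let the weights be equal. There is a constant $C$ such that, with probability tending to one,*
$$n^{-2}(n!)^{-1/p}\ \le\ \Delta\ \le\ e^{Cn\log\log n}\,(n!)^{-1/p}.$$
*In particular, $\log\Delta/\log n!\to-1/p$ in probability.*

**Remark 5.** All the $M_\pi$ have the same determinant as $\bar X$, so they lie in a manifold of dimension $p$. The proposition says that, at the level of the exponent, they approach $\bar X$ as closely as $n!$ independent points would. The second moment method follows the analysis of random partitioning by Karmarkar *et al.* (1986). The new difficulty is that $M_\pi$ is nonlinear in the data, and that similar orderings give almost identical results.

Propositions 3(a) and 4 are existence statements. They do not give a faster way to compute $\bar X$.

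## Appendix

### Expansion of the recursion

All tensors lie in a fixed ball about a reference point $\mu$. We write
$$V_j=\log_\mu X_j,\quad H_j=H_{V_j},\quad e_j=\log_\mu m_j,\quad z_j=W_je_j,\quad \bar e=\log_\mu\bar X,$$
with $e_0=0$. Constants may depend on $N$, on the radius and on the probability model. They never depend on $n$ or on the ordering.

**Lemma 1.** *Let $\Phi(e,V,\gamma)=\log_\mu(\exp_\mu e\ \#_\gamma\exp_\mu V)$. For bounded $e,V$ and $0\le\gamma\le1$,*
$$|\Phi|\le|(1-\gamma)e+\gamma V|,\qquad \Phi=e+\gamma(V-H_Ve)+O\big(\gamma|e|(|e|+\gamma)\big),\tag{2}$$
$$\partial_e\Phi=I-\gamma H_V+O\big(\gamma(|e|+\gamma)\big),\qquad\partial_V\Phi=\gamma J(e,V,\gamma),\tag{3}$$
*where $J$ is smooth and $J(0,V,\gamma)=I$. Moreover,*
$$|\bar e|\le\Big|\sum w_jV_j\Big|,\qquad\Big(\sum w_jH_j\Big)\bar e=\sum w_jV_j+O(|\bar e|^2).\tag{4}$$

*Proof.* The inequality in (2) follows from (1) and $\operatorname{dist}(\exp_\mu e,\exp_\mu V)\ge|e-V|$.

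The vector field $\xi(e,V)=\partial_\gamma\Phi(e,V,0)$ is the negative gradient of $\frac12\operatorname{dist}^2(\cdot,\exp_\mu V)$, written in normal coordinates. Hence $\xi=V-H_Ve+O(|e|^2)$. The smooth function $\Phi-(1-\gamma)e-\gamma V$ vanishes when $\gamma=0$ and when $e=0$. It therefore equals $\gamma A(e,V,\gamma)e$ with $A$ smooth, and $A(0,V,0)=I-H_V$. This proves (2) and (3).

Finally, (4) follows from the 1-strong convexity of $\frac12\sum w_j\operatorname{dist}^2(\cdot,X_j)$ and the equation $\sum w_j\xi(\bar e,V_j)=0$. ∎

In particular, $e_j-e_{j-1}=O(\gamma_j)$, and
$$z_j-z_{j-1}=w_jV_j+O(w_j|e_{j-1}|),\qquad |z_k|^2\le\sum_{j\le k}\big(2w_j\langle z_{j-1},V_j\rangle+Cw_j^2\big).\tag{5}$$

**Lemma 2.** *Let $H$ be self-adjoint with $I\preceq H\preceq CI$. Then*
$$z_k=\sum_{j\le k}w_j\Big(\frac{W_j}{W_k}\Big)^{H-I}\big\{V_j-(H_j-H)e_{j-1}+\rho_j\big\},\qquad|\rho_j|\le C|e_{j-1}|(|e_{j-1}|+\gamma_j).\tag{6}$$
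*Suppose further that $S_k=\sum_{j\le k}w_jV_j$ and $G_k=\sum_{j\le k}w_j(H_j-H)$ are bounded in norm by a nondecreasing sequence $\sigma_k\ge w_k$. Then*
$$|z_k|\le C\Big(\sigma_k+\sum_{j\le k}\gamma_j\sigma_j\Big).\tag{7}$$

*Proof.* Since $(1-\gamma)^H=I-\gamma H+O(\gamma^2)$, (2) gives
$$e_j=(1-\gamma_j)^He_{j-1}+\gamma_j\{V_j-(H_j-H)e_{j-1}+\rho_j\}.$$
Iterating with $1-\gamma_j=W_{j-1}/W_j$ proves (6).

Summation by parts in (5) gives $|z_k|^2\le C\sigma_kW_k$. It follows that $w_j|\rho_j|\le C\gamma_j\sigma_j$, as is seen by treating $\gamma_j\le\frac12$ and $\gamma_j>\frac12$ separately. The matrices $(W_j/W_k)^{H-I}$ have bounded total variation in $j$. By summation by parts, the first term of (6) is therefore $O(\sigma_k)$, and the second is $O(\sigma_k+\sum_{j\le k}\sigma_j|e_j-e_{j-1}|)$. This proves (7). ∎

### Spatial orderings

**Proof of Proposition 1.** Riemann sums give
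$$nh^dw_j=(1+o(1))K(u_j),\qquad\max_j w_j(1+|u_j|)=O(h^4),\qquad\sum w_j|u_j|^4=O(1).$$

Let $Z_k=\max_{j\le k}(\mathbb E|z_j|^2)^{1/2}$, and take expectations in (5), using the independence of $V_j$ and $z_{j-1}$. For a pair of opposite voxels $j,j+1$, we have $|\mathbb EV_j+\mathbb EV_{j+1}|\le Ch^2|u_j|^2$, and replacing $z_j$ by $z_{j-1}$ costs $O(w_j^2)$. An incomplete last pair costs $O(h^4W_k)$. If $\nabla g(0)=0$, then $|\mathbb EV_j|\le Ch^2|u_j|^2$ and no pairing is needed. In both cases, the Cauchy–Schwarz inequality gives
$$Z_k^2\le Ch^2Z_k\sum_{j\le k}w_j|u_j|^2+Ch^4W_k\le Ch^2Z_k\sqrt{W_k}+Ch^4W_k .$$
Thus $Z_k\le Ch^2\sqrt{W_k}$. Both $\mathbb E|e_{j-1}|^2$ and $\gamma_j$ are then at most $Ch^4/(h^4+W_j)$, so
$$\sum_jw_j\big(\mathbb E|e_{j-1}|^2+\gamma_j\big)=O(h^4\log(1/h)).$$

Now apply (6) at the last index. The terms $\rho_j$ contribute $o_P(h^2)$. Split $H_j-H$ into $H_j-\mathbb EH_j$ and $\mathbb EH_j-H$. The first part gives a martingale with second moment $O(h^8\log(1/h))$. The second part is $O(h|u_j|)$, and contributes $O_P(h^3\sqrt{\log(1/h)})$ by Cauchy–Schwarz. Hence, with $\psi_H(t)=Ht^{H-I}$,
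$$\log_\mu M=\sum_jw_j\,\psi_H(W_j)\,H^{-1}V_j+o_P(h^2).$$

The mean of this sum is $\sum w_j\psi_H(W_j)g(hu_j)$. In the Taylor expansion of $g$, the linear term either vanishes or, by pairing and the bounded variation of $\psi_H$, contributes $O(h^5)$. The quadratic term gives the stated mean, by weak convergence and the bound on fourth moments. The covariance converges in the same way. After scaling by $\sqrt{nh^d}$, the independent summands are uniformly $O(h^2)$, so Lindeberg's theorem applies.

For $\bar X$, (4) gives $\bar e=\sum w_jH^{-1}V_j+o_P(h^2)$, and the rest of the argument is the same. ∎

**Proof of Proposition 2.** Part (a) is the rearrangement inequality, since $\psi_\lambda$ is nondecreasing and $K$ decreases with $|u|$.

For (b), let $\mathbb P_\lambda$ be the law of $(U,T)$ reweighted by $\psi_\lambda(T)$. Under $\mathbb P_\lambda$, the variable $T^\lambda$ is uniform. Put $L=\log\Lambda$, and note that $\beta_1=d$.

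Under nearest-first, $\mathbb P_\lambda(|U|>x)\le\min\{1,\lambda(1-F(x))\}$. The Gaussian tail then gives $\sup_{\lambda\le\Lambda}\beta_\lambda\le(2+o(1))L$.

Next, the ratio $(1-F(|u|))/K(u)$ is proportional to $\int_0^\infty(|u|^2+2y)^{d/2-1}e^{-y}dy$, which is nondecreasing in $|u|$. Hence $K(U)=(1-T)\chi(T)$ with $\chi$ nonincreasing, and
$$v_\lambda=\frac{\lambda}{4\lambda-2}\,\mathbb E\chi(B_\lambda),\qquad B_\lambda\sim\operatorname{Beta}(2\lambda-1,2).$$
Both factors are nonincreasing in $\lambda$, so $v_\lambda\le v_1$. This proves the upper bound.

Now consider any ordering. If $v_\Lambda>L^d$, then $R_\Lambda\ge L^d/v_1$, which is more than required. Otherwise, with $\mathbb P_\Lambda$-probability at least $1-2/L$,
$$\psi_\Lambda(T)\ge\Lambda T^\Lambda\ge\Lambda/L\qquad\text{and}\qquad\psi_\Lambda(T)K(U)\le L^{d+1},$$
the second by Markov's inequality. On this event $K(U)\le L^{d+2}/\Lambda$, so $|U|^2\ge(2-o(1))L$. Hence $\beta_\Lambda\ge(2-o(1))L$, uniformly over orderings, which proves the lower bound.

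For (c), shuffling gives $\beta_\lambda=\beta_1$ and $v_\lambda=v_1\lambda^2/(2\lambda-1)$. Under farthest-first, $\beta_\lambda\le\beta_1$ and $K(U)\to K(0)$ as $T\to1$. Therefore $\sup_{\lambda\le\Lambda}v_\lambda\sim\Lambda K(0)/2$, while $v_1=2^{-d/2}K(0)$. ∎

### Arbitrary tensors

**Proof of Proposition 3(a).** Take $\mu=\bar X$, $H=\sum w_jH_j$ and $\delta=\max w_j$. The vectors $w_j(V_j,H_j-H)$ have norm $O(\delta)$ and sum zero.

The Steinitz lemma (Grinberg and Sevastyanov, 1980) states that vectors of norm at most one with sum zero, in a normed space of dimension $k$, can be ordered so that all partial sums have norm at most $k$. We may therefore assume that $S_j,G_j=O(\delta)$.

For $l\ge2$, let $B_l$ be the block of indices with $l^2\delta<W_j\le(l+1)^2\delta$. We shall reverse some of these blocks. Whichever are reversed, the following remain true:

- $S_j,G_j=O(\delta)$;
- the values of $W,S,G$ between blocks are unchanged;
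- $B_l$ has weight $O(l\delta)$, and $W_{j-1},W_j\in[(l^2-1)\delta,(l+1)^2\delta]$ for $j\in B_l$.

Applying (7) with $\sigma_k=C\min(\delta,W_k)$ gives $|z_k|\le C\delta\log(2+W_k/\delta)$. Thus
$$|e_j|+|e_{j-1}|+\gamma_j\le C\theta_j,\qquad\theta_j=\Big(\frac{\delta}{\delta+W_j}\Big)^{2/3}.$$
In (6) with $k=n$, the first term is $O(\delta)$ by summation by parts, and the last is $O(\sum w_j\theta_j^2)=O(\delta)$. The indices before $B_2$ have total weight at most $4\delta$. It remains to bound
$$\sum_{l\ge2}\sum_{j\in B_l}W_j^{H-I}(G_j-G_{j-1})e_{j-1}.\tag{8}$$

On the blocks, write $e_j=S_j/W_j+q_j$. Then $q_j=O(\theta_j)$, and (5) gives $q_j-q_{j-1}=O(\gamma_j\theta_j)$. The sum of $\gamma_j\theta_j$ over the blocks is bounded. By summation by parts, the terms $q_{j-1}$ contribute $O(\delta)$ to (8).

In the remaining terms, replace $W_j^{H-I}/W_{j-1}$ by $Q_l=(l^2\delta)^{H-2I}$. The two matrices differ by $O(l^{-3}\delta^{-1})$, so the error on $B_l$ is $O(\delta/l^2)$. Thus (8) equals
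$$\sum_lQ_lT_l+O(\delta),\qquad T_l=\sum_{j\in B_l}(G_j-G_{j-1})S_{j-1}=O(l\delta^2).$$

The vector $T_l$ depends only on the direction of $B_l$. Call its two values $T_l^\pm$, and let $S'$ and $S''$ be the values of $S$ before and after the block. Since $H_jV_j=V_j$,
$$T_l^++T_l^-=\sum_{j\in B_l}w_j(H_j-H)(S'+S''-w_jV_j)=O(\delta^2)+(H-I)\sum_{j\in B_l}w_j^2V_j .$$
In an eigendirection of $H$ with eigenvalue $\lambda$, the sum $\sum_lQ_l(T_l^++T_l^-)$ is therefore at most
$$C\delta\sum_ll^{-2}+C\delta\,(\lambda-1)\,\delta^{\lambda-1}\sum_{2\le l\le\delta^{-1/2}}l^{2\lambda-3}=O(\delta),$$
uniformly in $\lambda$.

Finally, $Q_l(T_l^+-T_l^-)=O(\delta/l)$. With independent random signs, the signed sum of these vectors has second moment $O(\delta^2)$. Hence some choice of directions makes (8), and with it $\operatorname{dist}(M,\bar X)=|z_n|$, of order $\delta$. ∎

**Proof of Proposition 3(b).** It suffices to take $N=3$, since $\mathcal P_3$ is totally geodesic in $\mathcal P_N$. Let $A=\exp\operatorname{diag}(6,0,-6)$. Let $E$ be the symmetric matrix with $E_{12}=E_{13}=1$ and all other entries on or above the diagonal zero. Take $(n-1)/2$ copies of each of $A$ and $A^{-1}$, together with $e^{\eta E}$, and let $\mu=I$. At $\eta=0$, all the tensors lie on the geodesic $x\mapsto A^x$, and $M=\bar X=I$ for every ordering.

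Along this geodesic, the Jacobi equation in the parallel directions $(1,2)$ and $(1,3)$ is $y''=k^2y$, with $k=3$ and $k=6$ respectively. Consider an interpolation which gives weight $s$ to a perturbed endpoint, the two endpoints being at parameter distance $D$. It multiplies the perturbation by $\sinh(ksD)/\sinh(kD)$.

From the entry of $e^{\eta E}$ onwards, the weights $s$ have product $1/n$. The two entries of $\partial_\eta\log M$ at $\eta=0$ are therefore $\Pi_k/n$, where $\Pi_k$ is a product of factors
$$\frac{\sinh(ksD)}{s\sinh(kD)}\le1,$$
read as $1$ when $D=0$. Since $s\tanh y\le\tanh(sy)$, each factor for $k=6$ is at most the square of the factor for $k=3$. Hence $\Pi_6\le\Pi_3^2$ for every ordering.

By (4), the corresponding entries of $\log\bar X$ are $\eta/(n\lambda_k)+O(\eta^2/n^2)$, where
$$\lambda_k=1+(1-1/n)(k\coth k-1).$$
For $n\ge3$ we have $\lambda_3^2-\lambda_6>1$ and $\lambda_3^2\lambda_6<60$. Consequently,
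$$|\Pi_6-\lambda_6^{-1}|+2|\Pi_3-\lambda_3^{-1}|\ \ge\ \lambda_6^{-1}-\lambda_3^{-2}\ >\ 1/60 .$$

It remains to bound the second derivative of $M$. Let $a_j$ and $b_j$ be the norms of the velocity and covariant acceleration of $\eta\mapsto m_j$. Both are $O(1/j)$ at the step where $e^{\eta E}$ enters. Each later map $m\mapsto m\#_{1/j}X_j$ is $(1-1/j)$-Lipschitz. Its covariant second derivative is $O(1/j)$, because it is a smooth deformation of the identity. Thus
$$ja_j\le(j-1)a_{j-1},\qquad jb_j\le(j-1)b_{j-1}+Ca_{j-1}^2 .$$
It follows that $a_n,b_n=O(1/n)$, uniformly over orderings. Therefore $\operatorname{dist}(M,\bar X)\ge(c\eta-C\eta^2)/n$, and we fix $\eta>0$ small. ∎

### Random tensors

**Proof of Proposition 4.** The space $\mathcal P_N$ is the Riemannian product of a line and the $p$-dimensional manifold of tensors with determinant one. On the line, $M_\pi$ and $\bar X$ agree, so we work in the second factor.

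Let $\mu$ be the population Karcher mean. The $V_i\in\mathbb R^p$ are centred, and have a Lipschitz density supported in the interior of a closed ball $\mathcal B$ about $0$. The operator $H=\mathbb EH_i$ satisfies $H\succ I$, because a fixed nonzero traceless matrix almost surely does not commute with $V_i$. Put $F_\pi=\log_\mu M_\pi-\bar e$. Then
$$|F_\pi|\le\operatorname{dist}(M_\pi,\bar X)\le C|F_\pi|.$$

Set $\ell=\log n$, $\kappa=\lceil\ell^{4p+8}\rceil$ and $L=\kappa^3$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Call $\pi$ *$a$-regular* if
$$\Big|\sum_{i<k\le j}\big(V_{\pi(k)},\,H_{\pi(k)}-H\big)\Big|\le a\sqrt{j-i}\qquad\text{for all }0\le i<j\le n.$$
By Hoeffding's inequality, a given ordering is $\ell$-regular outside an event of negligible probability. Changing at most $2\kappa$ of the $V_i$ within $\mathcal B$ increases the required $a$ by $O(\sqrt\kappa)$.

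*Step 1: derivatives.* For an $a$-regular ordering with $a\ge1$, (7) with $\sigma_j=a\sqrt j/n$ gives $|e_j|\le Ca/\sqrt j$. Suppose that $\pi$ is $3\kappa$-regular and that $n/\ell\le i\le j$. We claim that
$$|e_j-e_i|\le\frac{C\kappa\sqrt{j-i}}{i},\qquad j\,\frac{\partial e_j}{\partial V_{\pi(i)}}=\Big(\frac ij\Big)^{H-I}J_i+O\Big(\frac{\kappa\sqrt{j-i}}{i}\Big),\tag{9}$$
where $J_i=J(e_{i-1},V_{\pi(i)},1/i)=I+O(\kappa/\sqrt i)$.

The first bound follows from $e_k-e_{k-1}=V_{\pi(k)}/k+O(\kappa k^{-3/2})$, summation by parts, and the inequality $\sum_{i<k\le j}k^{-3/2}\le\sqrt{j-i}/i$.

For the second, let $D_k=(k/i)\,\partial e_k/\partial e_i$, so that the left side equals $D_jJ_i$. By (3),
$$D_k=\big\{I-(H_{\pi(k)}-I)/k+O(\kappa k^{-3/2})\big\}D_{k-1}.$$
Since $H_{\pi(k)}\succeq I$, the $D_k$ are bounded and have increments $O(1/k)$. Iterating as in Lemma 2,
$$D_j=\Big(\frac ij\Big)^{H-I}-\sum_{i<k\le j}\Big(\frac kj\Big)^{H-I}\Big\{\frac{H_{\pi(k)}-H}{k}+O(\kappa k^{-3/2})\Big\}D_{k-1},$$
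and summation by parts proves (9).

Also, whenever $\sum_i(V_i,H_i-H)=O(\kappa\sqrt n)$, differentiating $\sum_i\xi(\bar e,V_i)=0$ and using (4) gives
$$\bar e=O(\kappa/\sqrt n),\qquad n\,\partial\bar e/\partial V_i=H^{-1}+O(\kappa/\sqrt n).\tag{10}$$

*Step 2: the lower bound.* Let $\mathcal G$ be the event $|\sum_i(V_i,H_i-H)|\le\kappa\sqrt n$. Fix any $\pi$ and any $\varepsilon\le1/n$, and condition on all variables except $v=V_{\pi(n)}$.

Suppose that $\mathcal G\cap\{|F_\pi|\le\varepsilon\}$ occurs for some value of $v$. Then $e_{n-1}=O(\kappa/\sqrt n)$. By (3) and (10),
$$n\,\partial F_\pi/\partial v=I-H^{-1}+o(1)$$
throughout $\mathcal B$. This matrix has a uniformly positive definite symmetric part, and $\mathcal B$ is convex. So the values of $v$ with $|F_\pi|\le\varepsilon$ form a set of diameter $O(n\varepsilon)$, and
$$\mathbb P\big(\mathcal G,\ |F_\pi|\le\varepsilon\ \big|\ V_i,\ i\ne\pi(n)\big)\le C(n\varepsilon)^p.\tag{11}$$
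Since $\mathbb P(\mathcal G)\to1$, a union bound with $\varepsilon=n^{-2}(n!)^{-1/p}$ proves the lower bound.

*Step 3: a bound for every pair of orderings.* Let $\mathfrak F$ be the set of permutations which fix $n$, fix every $j\le n/\ell$, and satisfy $\pi(j)\equiv j\pmod L$ for all $j$. By Stirling's formula,
$$\log|\mathfrak F|=\log n!-O(n\log\log n).$$
From now on, $\varepsilon=|\mathfrak F|^{-1/p}$, and $A_\pi$ is the event that $\pi$ is $\kappa$-regular and $|F_\pi|\le\varepsilon$. We claim that for distinct $\pi,\pi'\in\mathfrak F$,
$$\mathbb P(A_\pi\cap A_{\pi'})\le n^{4p}\varepsilon^{2p}.\tag{12}$$

Let $j<n$ be the last position at which the two orderings differ, and let $b=\pi(j)$. Then $b=\pi'(i)$ for some $i$ with $n/\ell<i\le j-L$. Put $y=e_j^\pi-e_j^{\pi'}$, which does not depend on $V_n$. After position $j$, both orderings apply the same maps, with derivatives $I+O(1/k)$ at step $k$. Hence $|y|\le\ell^C|F_\pi-F_{\pi'}|$.

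Condition on all variables except $V_b$ and $V_n$, and suppose that $A_\pi\cap A_{\pi'}$ occurs for some values of these two. Then both orderings are $3\kappa$-regular for all their values in $\mathcal B$. At the given values $|y|\le1/n$, so (9) yields
$$|e_{j-1}^\pi-e_{i-1}^{\pi'}|\le C\kappa\sqrt{j-i}/i .$$
Neither of these two vectors depends on $V_b$. By (9) and the smoothness of $J$, we obtain, throughout $\mathcal B$,
$$j\,\frac{\partial y}{\partial V_b}=\Big\{I-\Big(\frac ij\Big)^{H-I}\Big\}(I+o(1))+O\Big(\frac{\kappa\sqrt{j-i}}i\Big).$$

The matrix in braces has eigenvalues comparable to $(j-i)/j$. The ratio of the error term to this quantity is $O(\kappa\ell/\sqrt L)=o(1)$. Thus the symmetric part of $\partial y/\partial V_b$ is at least $n^{-2}I$, and $V_b$ is confined to a set of diameter $4n^2\ell^C\varepsilon$. Integrating first over $V_n$, using (11), and then over $V_b$ proves (12).

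*Step 4: asymptotic independence for most pairs.* Let $t_i=\pi^{-1}(i)/n$ and $t_i'=\pi'^{-1}(i)/n$. Call $(\pi,\pi')$ *typical* if the empirical distribution function of the points $(t_i,t_i')$ is uniformly within $C/\ell$ of the uniform one on $[0,1]^2$.

For independent uniform $\pi,\pi'\in\mathfrak F$, the relevant counts in each residue class are hypergeometric. By Hoeffding's (1963) bound for sampling without replacement, the fraction of atypical pairs is negligible.

We claim that there is $c_0>0$ such that, with $\alpha=c_0(\sqrt n\,\varepsilon)^p$,
$$\mathbb P(A_\pi)=(1+o(1))\alpha,\qquad\mathbb P(A_\pi\cap A_{\pi'})=(1+o(1))\alpha^2,\tag{13}$$
uniformly over $\pi\in\mathfrak F$ and over typical pairs.

We treat both cases together. Let $Y=nF_\pi$ or $Y=n(F_\pi,F_{\pi'})$, of dimension $q=p$ or $q=2p$. Let $B_i$ be $t_i^{H-I}-H^{-1}$, stacked in the second case above $(t_i')^{H-I}-H^{-1}$. Put $Z=\sum_iB_iV_i$. The proof of (13) has four parts.

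*(i) Linearization.* Outside an event of negligible probability,
$$|Y-Z|\le C\ell^3.\tag{14}$$
Indeed, $\ell$-regularity gives $|e_j|\le C\ell/\sqrt j$, so $\sum|\rho_j|=O(\ell^3)$ in (6). After multiplication by $n$, the middle term of (6) is a martingale. Truncating $e_{j-1}$ at the bound just given, Azuma's inequality shows that it is $O(\ell^{5/2})$. Finally, (4) gives $n\bar e=H^{-1}\sum V_i+O(\ell^2)$.

*(ii) The density of $Z$.* Let
$$\Gamma=\int_0^1(t^{H-I}-H^{-1})\operatorname{Cov}(V_1)(t^{H-I}-H^{-1})\,dt\ \succ\ 0 .$$
Then $\operatorname{Cov}(Z)/n$ tends to $\Gamma$ or to $\Gamma\oplus\Gamma$. The cross-covariance vanishes in the limit because the pair is typical and $\int_0^1t^{H-I}dt=H^{-1}$.

We can find $cn$ disjoint *groups*, each of $q/p$ indices, whose matrices $B_i$ together form a $q\times q$ matrix with bounded inverse. For $q=p$, take an index with $t_i$ near $1$. For $q=2p$, take one index with $(t_i,t_i')$ near $(1,1)$ and one with $(t_i,t_i')$ near $(1,\frac12)$. Their matrix is close to
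$$\begin{pmatrix}I-H^{-1}&I-H^{-1}\\ I-H^{-1}&2^{I-H}-H^{-1}\end{pmatrix},$$
which is invertible since $H\succ I$.

The contribution of a group to $Z$ has a uniformly Lipschitz density with uniformly bounded support. Its characteristic function is bounded in modulus by $(1+c|\theta|^2)^{-1/2}$. Fourier inversion and dominated convergence now show that, on the unit ball, $Z$ has density
$$(1+o(1))\,n^{-q/2}\varphi_\Gamma(0)^{q/p},\tag{15}$$
where $\varphi_\Gamma$ is the $N(0,\Gamma)$ density.

Let $\mathcal I$ be the union of $\kappa$ groups, and split $Z=Z_{\mathcal I}+Z'$ accordingly. By Fourier inversion again, $Z'$ has density $O(n^{-q/2})$, and the density $f$ of $Z_{\mathcal I}$ satisfies
$$|\nabla f|\le C\kappa^{-(q+1)/2},\qquad f(x)\le Ce^{-c|x|^2/\kappa}.\tag{16}$$
The second bound follows from Hoeffding's inequality applied to all groups but one.

*(iii) Conditioning outside $\mathcal I$.* Let $Y^0$ be the value of $Y$ when $V_i=0$ for all $i\in\mathcal I$. Let $E_-$ and $E_+$ be the events that the orderings involved are then $\kappa/2$-regular and $2\kappa$-regular, respectively. These events depend only on the variables outside $\mathcal I$, and their complements have negligible probability. The event that the orderings are $\kappa$-regular for the actual data lies between $E_-$ and $E_+$.

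On $E_+$, (9) and (10) show that $Y-Y^0-Z_{\mathcal I}$ and its derivatives in the variables of $\mathcal I$ are $O(n^{-1/3})$ throughout $\mathcal B^{\mathcal I}$. Fix all these variables except those of one group. As a function of that group, $Y-Y^0$ is a $C^1$ perturbation of size $O(n^{-1/3})$ of an invertible affine map.

By the change of variables formula and the Lipschitz property of the density, the conditional density $\tilde f$ of $Y-Y^0$ satisfies $|\tilde f-f|\le Cn^{-1/3}$. Both $\tilde f$ and $f$ are bounded, and both vanish outside a ball of radius $C\kappa$. Moreover, (14) gives $|Y^0-Z'|\le C\ell^3$ outside an event of negligible probability.

*(iv) Comparison of densities.* For $|x|\le1$, the density of $Y$ restricted to $E_\pm$ is $\mathbb E[1_{E_\pm}\tilde f(x-Y^0)]$, while the density of $Z$ is $\mathbb Ef(x-Z')$.

We first replace $\tilde f$ by $f$, which matters only when $|Z'|\le C\kappa$. We then replace $Y^0$ by $Z'$, using the first bound in (16) when $|Z'|\le\ell\sqrt\kappa$ and the second otherwise. Up to a negligible term, the two densities differ by at most
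$$Cn^{-q/2}\Big\{n^{-1/3}\kappa^q+\ell^3\kappa^{-(q+1)/2}(\ell\sqrt\kappa)^q\Big\}=o(n^{-q/2}).$$
Integrating (15) over a ball of radius $n\varepsilon$, or over a product of two such balls, proves (13).

*Step 5: the upper bound.* Let $\mathcal N$ be the number of $\pi\in\mathfrak F$ for which $A_\pi$ occurs. By (13),
$$\mathbb E\mathcal N=(c_0+o(1))\,n^{p/2}\to\infty .$$
By (12), the distinct atypical pairs contribute a negligible amount to $\mathbb E\mathcal N^2$. Hence
$$\mathbb E\mathcal N^2\le\mathbb E\mathcal N+(1+o(1))(\mathbb E\mathcal N)^2,$$
and Chebyshev's inequality gives $\mathbb P(\mathcal N>0)\to1$. On this event,
$$\Delta\le C|\mathfrak F|^{-1/p}\le e^{Cn\log\log n}(n!)^{-1/p}.\qquad∎$$

## Reference

1. Bhatia, R. (2007). *Positive Definite Matrices*. Princeton University Press.
2. Boukhateb, Y., Brunel, V.-E. and Stromme, A. J. (2026). Geometry and barycenters in large CAT(κ) spaces. arXiv:2610.17909.
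3. Brunel, V.-E. and Serres, J. (2025). Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069.
4. Carmichael, O., Chen, J., Paul, D. and Peng, J. (2010). Geometric kernel smoothing of tensor fields. arXiv:1011.6298.
5. Cha, J., Lee, J. and Yun, C. (2023). Tighter lower bounds for shuffling SGD: random permutations and beyond. *ICML*. arXiv:2303.07160.
6. Cheng, G., Ho, J., Salehian, H. and Vemuri, B. C. (2016). Recursive computation of the Fréchet mean on non-positively curved Riemannian manifolds with applications. In *Riemannian Computing in Computer Vision*. Springer.
7. Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Annals of Mathematical Statistics* **39**, 1327–1332.
8. Ge, R., Kakade, S. M., Kidambi, R. and Netrapalli, P. (2019). The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. arXiv:1904.12838.
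9. Grinberg, V. S. and Sevastyanov, S. V. (1980). Value of the Steinitz constant. *Functional Analysis and Its Applications* **14**, 125–126.
10. Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.
11. Holbrook, J. (2012). No dice: a deterministic approach to the Cartan centroid. *Journal of the Ramanujan Mathematical Society* **27**, 509–521.
12. Karmarkar, N., Karp, R. M., Lueker, G. S. and Odlyzko, A. M. (1986). Probabilistic analysis of optimum partitioning. *Journal of Applied Probability* **23**, 626–645.
13. Lim, Y. and Pálfia, M. (2014). Weighted deterministic walks for the least squares mean on Hadamard spaces. *Bulletin of the London Mathematical Society* **46**, 561–570.
14. Lu, Y., Guo, W. and De Sa, C. (2022). GraB: finding provably better data permutations than random reshuffling. *NeurIPS*.
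15. Massart, E., Hendrickx, J. and Absil, P.-A. (2018). Matrix geometric means based on shuffled inductive sequences. *Linear Algebra and its Applications* **542**, 334–359.
16. Pan, R., Ye, H. and Zhang, T. (2022). Eigencurve: optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. *ICLR*. arXiv:2110.14109.
17. Rajput, S., Lee, K. and Papailiopoulos, D. (2022). Permutation-based SGD: is random optimal? *ICLR*.
18. Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics* **338**, 357–390.
19. Yuan, Y., Zhu, H., Lin, W. and Marron, J. S. (2012). Local polynomial regression for symmetric positive definite matrices. *Journal of the Royal Statistical Society, Series B* **74**, 697–719.
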